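# THE TOTAL CURVATURE OF THE CENTRAL PATH IS POLYNOMIAL IN THE BIT SIZE, FOR LINEAR PROGRAMS AND MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The total curvature of a central path can be exponential in the number of variables. It is shown that this requires data of exponential bit size. For a monotone linear complementarity problem (LCP) of order $n$ with an interior point and integer data, the primal–dual central path has total Euclidean curvature $O(\sqrt n\,L^2)$, where $L=\log(2n\Delta)$ and $\Delta$ is the largest subdeterminant of the data. For real data the curvature is $O(n^{2.5}\log^2(2n\kappa))$ for every right-hand side that admits an interior point, where $\kappa$ is the circuit imbalance of the matrix. For strictly feasible linear programs, both bounds also hold for the primal and the dual slack path separately. Within the class of monotone LCPs, the first bound is sharp up to a factor $\log n$ when $L$ is of order between $\log n$ and $n$. Strict complementarity is not assumed. The proof continues the path to complex values of Sturm's square root parameter.

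**AMS subject classification:** 90C33, 90C51, 90C05.

**Key words.** monotone linear complementarity problem, central path, total curvature, continuous Hirsch conjecture, circuit imbalance.

## 1. Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem asks for a point of

$$\mathcal F^*=\{z=(x,s)\ge0\mid Xs=0,\ Qx+Rs=b\}.$$

Put $\mathcal L=\operatorname{Ker}[Q\ \ R]$. We assume throughout that the problem is *monotone*,

$$u^{\mathrm T}v\ge0\quad\text{for all }(u,v)\in\mathcal L,\tag{1}$$

and that $Qx+Rs=b$ has a positive solution. This covers the optimality conditions of linear programs (LP) and convex quadratic programs that are primal and dual strictly feasible. Following Sturm [18], we write the *central path* as the positive solution $z(t)=(x(t),s(t))$, $t>0$, of

$$Xs=t^2e,\qquad Qx+Rs=b.\tag{2}$$

Sturm proved that in this parameterization the first two derivatives stay bounded as $t\downarrow0$, whether or not a strictly complementary solution exists. Stoer and Wechs [17] proved analyticity at $t=0$. These results describe the end of the path, with constants that depend on the problem in an unspecified way. We ask how much the whole path can bend.

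The *total curvature* of a curve is the length of the curve traced by its unit tangent. Dedieu and Shub [6] proposed it as a measure of the complexity of an LP. Dedieu, Malajovich and Shub [5] showed that its average over the bounded cells of a hyperplane arrangement is linear in the dimension, and De Loera, Sturmfels and Vinzant [7] refined this analysis. For an individual path, these degree arguments give bounds that are exponential in general. Deza, Terlaky and Zinchenko [8] formulated the *continuous Hirsch conjecture*: the total curvature is $O(n)$ for a polytope defined by $n$ inequalities. Allamigeon, Benchimol, Gaubert and Joswig [1] disproved it with paths of exponential curvature, using coefficients with exponentially many bits.

This leaves the question whether the curvature is polynomial in the size of the input, as the iteration count of path-following methods is. We answer it affirmatively. Let $\kappa$ be the circuit imbalance of $\mathcal L$, defined in Section 2. For integer data, let $\Delta$ be the largest absolute value of a subdeterminant of $[Q\ R\ b]$, and let $L=\log(2n\Delta)$. Then $\kappa\le\Delta$, and $L$ is at most a constant times the bit size. We prove the following.

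- The total curvature of $z(t)$ is $O(n^{2.5}\log^2(2n\kappa))$, independently of $b$. For integer data it is also $O(\sqrt n\,L^2)$.
- For LP, these bounds hold for the primal and dual paths separately. With a totally unimodular matrix the curvature is $O(n^{2.5}\log^2 n)$. If in addition the costs and right-hand sides are polynomially bounded integers, it is $O(\sqrt n\log^2n)$, well below the conjectured $O(n)$.
- For $L$ of any order between $\log n$ and $n$, some monotone LCPs have total curvature $\Omega(\sqrt n\,L^2/\log n)$. These examples are not LPs.

We know of no earlier bound on the total curvature that is polynomial in $n$ and $L$. For comparison, the bound of Bonifas et al. [4] on the diameter of a polyhedron is polynomial in the largest subdeterminant itself, rather than in its logarithm.

The closest earlier results concern scale-invariant notions of straightness. Vavasis and Ye [19] showed that an LP central path consists of $O(n^2)$ short pieces and long, nearly straight pieces. Monteiro and Tsuchiya [14] bounded the curvature integral of Sonnevend, Stoer and Zhao [16] by a polynomial in $n$ and the logarithm of a condition number. Section 3.1 is an LCP counterpart of the Vavasis–Ye decomposition. Scale-invariant information alone cannot give our bounds, however. We shall see that rescaling one complementary pair can raise the total curvature from polynomial to exponential.

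As in [5], we compute the curvature by counting the zeros of a random linear function of the tangent. We count them with Jensen's formula instead of Bézout's theorem, a technique familiar from differential equations [11]. The main new estimate is that the *Euclidean* norm of the velocity changes by at most a factor polynomial in $n\kappa$ on suitable complex discs and circles. The long pieces of the path extend to full annuli. Sturm's parameter makes these extensions single-valued when strict complementarity fails.

Section 2 collects linear algebra and integral geometry. Section 3 treats the complex continuation. The upper and lower bounds are proved in Sections 4.1 and 4.2, and Section 5 lists open questions.

**Notation.** The all-one vector is $e$, and $X,S,Z,W$ are the diagonal matrices of $x,s,z,w$. Products and quotients of vectors are componentwise. We write $h=(h_x,h_s)$ for $h\in\mathbb C^{2n}$, and $j'=j\pm n$ is the index complementary to $j$. Real subspaces are complexified when complex vectors occur, and transposition does not conjugate. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Two nonnegative numbers are *within a factor* $\gamma$ if each is at most $\gamma$ times the other. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

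## 2. Preliminaries

Under our assumptions, $\mathcal F^*\ne\emptyset$, $\dim\mathcal L=n$, and (2) has exactly one positive solution for each $t>0$; see [12, 18].

A nonzero vector of a real subspace $\mathcal W$ is *elementary* if its support is minimal. The *circuit imbalance* of $\mathcal W$ is the largest ratio $|g_j/g_k|$ of two nonzero entries of an elementary vector [10]. Every real $h\in\mathcal W$ has a *conformal decomposition* [15]: it is a sum of at most $\dim\mathcal W$ elementary vectors, and each nonzero entry of a summand has the sign of the corresponding entry of $h$. We let $\kappa$ be the circuit imbalance of $\mathcal L$, and put

$$K:=2n\kappa\ge2.$$

The first part of the next lemma uses the argument of [18, Lemma 3.4].

**Lemma 2.1.** *Let $h\in\mathcal L$ be real or complex.*

1. *If $g\in\mathcal L$ is real and $g_x^{\mathrm T}g_s=0$, then $g_x^{\mathrm T}h_s+g_s^{\mathrm T}h_x=0$.*
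2. *There is a vector $u$ with $Qu=Qh_x$ and $\|u\|\le n\kappa\|h_s\|$.*

**Proof:** Treating real and imaginary parts separately, we may take $h$ real. For part 1, the function $(h_x+\lambda g_x)^{\mathrm T}(h_s+\lambda g_s)$ is affine in $\lambda\in\mathbb R$ and nonnegative, so its slope is zero.

For part 2, decompose $h$ conformally and discard the summands with $g_s=0$. The others add up to some $(u,h_s)\in\mathcal L$, and each satisfies $\|g_x\|_\infty\le\kappa\|g_s\|_1$. Hence $\|u\|_\infty\le\kappa\|h_s\|_1$. □

A scaled subspace is almost invariant under rotations that act separately on widely different scales.

**Lemma 2.2.** *Let $\mathcal W\subseteq\mathbb R^N$ have circuit imbalance at most $\kappa$, let $w\in\mathbb R^N$ be positive, and let $\sigma\ge1$. Let $\Phi$ be diagonal with entries of modulus one, such that $\Phi_{jj}=\Phi_{kk}$ whenever $w_j$ and $w_k$ are within a factor $\sigma$. Then every complex $h\in W^{-1}\mathcal W$ satisfies*

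$$\operatorname{dist}(\Phi h,W^{-1}\mathcal W)\le\frac{3N\kappa}{\sigma}\|h\|.$$

**Proof:** Let $g$ be elementary in $W^{-1}\mathcal W$, and let $k$ minimize $w_k$ over its support. If $g_j\ne0$ and $\Phi_{jj}\ne\Phi_{kk}$, then $w_j>\sigma w_k$, so $|g_j|\le\kappa|g_k|/\sigma$. Thus

$$\|\Phi g-\Phi_{kk}g\|\le2\sqrt N\kappa\|g\|_1/\sigma.$$

Summing over a conformal decomposition gives the claim for real $h$ with constant 2. For complex $h$ the constant becomes $2\sqrt2<3$. □

A weighted least squares projector is an average of basic projectors [2], and is therefore bounded independently of the weights. Bobrovnikova and Vavasis [3] studied boundedness for complex weights in a sector. We need an explicit bound under a different hypothesis.

**Lemma 2.3.** *Let the columns of a real matrix $G$ be a basis of $\mathcal W\subseteq\mathbb R^n$, which has circuit imbalance at most $\kappa$. Let $D=|D|\Psi$ be an invertible complex diagonal matrix, and let $\Pi$ be the orthogonal projector onto $|D|^{1/2}\mathcal W$. If $\|(I-\Pi)\Psi\Pi\|_F\le1/2$, then*

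$$P(D):=G(G^{\mathrm T}DG)^{-1}G^{\mathrm T}D$$

*exists and $\|P(D)\|\le2n\kappa$. (For $\mathcal W=\{0\}$, put $P(D)=0$.)*

**Proof:** Let $J$ range over the row sets for which $G_J$ is square and invertible, and put $p_J=(\det G_J)^2\prod_{j\in J}D_{jj}$. Let the columns of $V$ be a real orthonormal basis of $|D|^{1/2}\mathcal W$. By the Cauchy–Binet formula,

$$\frac{|\sum_Jp_J|}{\sum_J|p_J|}=\frac{|\det G^{\mathrm T}DG|}{\det G^{\mathrm T}|D|G}=|\det V^{\mathrm T}\Psi V|.$$

With $E=(I-\Pi)\Psi V$, the square of this number is $\det(I-E^*E)\ge1-\|E\|_F^2\ge3/4$. So $P(D)$ exists. Cramer's rule and the Cauchy–Binet formula give

$$P(D)y=\frac{\sum_Jp_J\,GG_J^{-1}y_J}{\sum_Jp_J}.$$

Each column of $GG_J^{-1}$ is an elementary vector with an entry equal to 1. Hence $\|GG_J^{-1}\|\le n\kappa$, and the bound follows. □

Finally, let $c(t)$ be a real analytic curve with $\dot c(t)\ne0$, and let $\xi$ be a standard real Gaussian vector. Crofton's formula [9, 13] states that

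$$\text{total curvature of }c=\pi\,\mathbb E\,\#\{t\mid\xi^{\mathrm T}\dot c(t)=0\}.\tag{3}$$

The total curvature is at least the sum of the exterior angles of any inscribed polygon [13]. A constant curve has curvature zero by convention.

For every complex $u\ne0$,

$$\log\|u\|-1\le\mathbb E\log|\xi^{\mathrm T}u|\le\log\|u\|.\tag{4}$$

The upper bound follows from $\mathbb E|\xi^{\mathrm T}u|^2=\|u\|^2$. For the lower bound, one of $\operatorname{Re}u$ and $\operatorname{Im}u$ has norm at least $\|u\|/\sqrt2$, and $\mathbb E\log|\xi_1|>-0.64$.

## 3. The central path for complex parameters

Fix any $z^*\in\mathcal F^*$, and let $\mathcal Z$ be the set of its positive entries. Thus $|\mathcal Z|\le n$. If $b=0$, then $z(t)=tz(1)$ is a ray. We therefore assume $b\ne0$, so that $\mathcal Z\ne\emptyset$. Applying (1) to $z(t)-z^*$ and dividing by $t^2$ gives

$$\sum_{j=1}^{2n}\frac{z_j^*}{z_j(t)}\le n\qquad(t>0).\tag{5}$$

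### 3.1. Behavior of the magnitudes

For $t>0$, we call the numbers

$$\zeta,\qquad t,\qquad t^2/\zeta\qquad(\zeta\in\mathcal Z)$$

*anchors* of type 0, 1 and 2, respectively. In [18] the variables are shown to have the orders $1$, $t$ and $t^2$ as $t\downarrow0$. The following version of that statement holds along the entire path.

**Lemma 3.1.** *For every $t>0$, each $z_j(t)$ is within a factor $K^3$ of an anchor.*

**Proof:** Put $z=z(t)$ and $\gamma=K^3$, and suppose that $\eta=z_j$ is a counterexample. The map $a\mapsto t^2/a$ permutes the anchors and interchanges $z_j$ and $z_{j'}$. So we may assume $\eta>\gamma t$. By assumption,

$$\text{every anchor is smaller than }\eta/\gamma\text{ or larger than }\gamma\eta.\tag{6}$$

Since $z_j^*\le n\eta$ by (5), we have $z_j^*<\eta/\gamma\le\eta/2$. A conformal decomposition of $z-z^*$ therefore has a summand $g$ with $\eta/(2n)\le g_j\le\eta$. Its nonzero entries satisfy

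$$\eta/K\le|g_k|\le\kappa\eta.$$

Suppose $g_k<0$. Then $z_k^*\ge|g_k|\ge\eta/K$. By (6), $z_k^*>\gamma\eta$, and by (5),

$$z_k>\gamma\eta/n>t.\tag{7}$$

Suppose $g_k>0$. Then $z_k\ge g_k\ge\eta/K>t$. If $z_{k'}^*>0$, then (5) gives $t^2/z_{k'}^*\ge z_k/n\ge\eta/\gamma$, and (6) applies to this anchor. Hence, whether or not $z^*_{k'}$ vanishes,

$$z_{k'}^*<t^2/(\gamma\eta).\tag{8}$$

In both cases $z_k>t$. So the support of $g$ contains no complementary pair, and has at most $n$ elements. Lemma 2.1, applied to $g$ and $z-z^*$, yields

$$\sum_k\frac{g_k}{z_k}=\frac1{t^2}\sum_kg_kz_{k'}^*.$$

By (7) the left side is at least $1/(2n)-n^2\kappa/\gamma$. By (8) the right side is at most $n\kappa/\gamma$. Thus $\gamma\le4n^3\kappa$, a contradiction. □

Anchors of different types coincide only at the *critical values*

$$t=\sqrt{\zeta\zeta'}\qquad(\zeta,\zeta'\in\mathcal Z).$$

Call $r>0$ *quiet* if it is not within a factor $K^{18}$ of any critical value. The quiet values form an open set.

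At a quiet value, anchors of different types are not within a factor $K^{18}$. Lemma 3.1 therefore assigns a unique type $q_j\in\{0,1,2\}$ to each $z_j(r)$, and $q_j+q_{j'}=2$. By continuity, the types are constant on each interval of quiet values. Moreover,

$$q_j=q_k\quad\text{whenever }z_j(r)\text{ and }z_k(r)\text{ are within a factor }K^{12}.\tag{9}$$

If $q_j\ne0$, then $z_j(r)$ and $z_j^*$ are not within a factor $K^{15}$. Together with (5), this gives

$$z_j^*/z_j(r)\le K^{-12}\quad\text{if }q_j\ne0.\tag{10}$$

### 3.2. Continuation of the centers

For complex $t\neq0$, a *$t$-center* is a complex solution of (2). If the Jacobian of (2) is nonsingular there, the *velocity* of the center is the unique $v\in\mathcal L$ with

$$v_x/x+v_s/s=2e.\tag{11}$$

Along a holomorphic family of centers, $v=t\dot z(t)$.

Put $\delta=1/(200\sqrt n)$. We consider $t=r\exp(i\theta+\omega)$ in two situations, which will produce discs and annuli.

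- **(D)** $r>0$ is arbitrary, $\theta=0$, $\omega\in\mathbb C$ with $|\omega|<2\delta$, and $\Phi=I$.
- **(A)** $r$ is quiet, $\theta\in\mathbb R$, $\omega=0$, and $\Phi=\operatorname{diag}(\exp(iq_j\theta))$.

In this and the next subsection, $z=z(r)$.

**Lemma 3.2.** *In both situations, there is exactly one $t$-center of the form*

$$\tilde z=Z\Phi(e+y),\qquad\|y\|\le1/10.$$

*Its Jacobian is nonsingular, and its velocity satisfies $\|\tilde v/z\|\le6\sqrt n$.*

**Proof:** Let $\mathcal S=Z^{-1}\mathcal L$ and $\varepsilon=1/100$. We first show that

$$\operatorname{dist}(\Phi^{-1}h,\mathcal S)\le\varepsilon\|h\|\quad(h\in\mathcal S),\qquad\operatorname{dist}(\Phi e-e,\mathcal S)\le\varepsilon.\tag{12}$$

This is trivial in situation (D). In situation (A), Lemma 2.2 and (9) give $\operatorname{dist}(\Phi^{\pm1}h,\mathcal S)\le3K^{-11}\|h\|$, which proves the first inequality. For the second, take $h=e-z^*/z\in\mathcal S$. It has norm at most $3n$ by (5), and

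$$\Phi e-e=(\Phi-I)h+(\Phi-I)(z^*/z).$$

By (10), the distance of this vector to $\mathcal S$ is at most $9nK^{-11}+2\sqrt{2n}\,K^{-12}\le\varepsilon$.

Since $Xs=r^2e$, the space $\mathcal S$ inherits property (1). Hence $\|h\|\le\|h_x+h_s\|$ for all real, and so for all complex, $h\in\mathcal S$. For $h\in\Phi^{-1}\mathcal S$, comparison with the nearest point of $\mathcal S$ gives $\|h\|\le\|h_x+h_s\|+(1+\sqrt2)\varepsilon\|h\|$. Therefore

$$\|h\|\le2\|h_x+h_s\|\qquad(h\in\Phi^{-1}\mathcal S).\tag{13}$$

As $\dim\mathcal S=n$, the map $h\mapsto h_x+h_s$ has an inverse $N:\mathbb C^n\to\Phi^{-1}\mathcal S$ with $\|N\|\le2$.

The linear equations in (2) say that $\Phi(e+y)-e\in\mathcal S$. By (12), this is equivalent to $y\in y^0+\Phi^{-1}\mathcal S$ for some $y^0$ with $\|y^0\|\le\varepsilon$. Since $\Phi_{jj}\Phi_{j'j'}=\exp(2i\theta)$, the quadratic equations say that

$$y_x+y_s+y_xy_s=(\exp(2\omega)-1)e.$$

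Thus $\tilde z$ is a $t$-center exactly when

$$y=y^0+N\big((\exp(2\omega)-1)e-y_x^0-y_s^0-y_xy_s\big).$$

On the ball $\|y\|\le1/10$, the right side has norm at most

$$0.01+2(0.021+0.015+0.005)<1/10,$$

and its Lipschitz constant is at most $1/5$. So the ball contains exactly one fixed point.

If $h\in\Phi^{-1}\mathcal S$ and $h_x(e+y_s)+h_s(e+y_x)=f$, then (13) gives $\|h\|\le2\|f\|+\|h\|/5$, that is, $\|h\|\le2.5\|f\|$. Taking $f=0$ shows that the Jacobian is nonsingular. Taking $h=\Phi^{-1}(\tilde v/z)$ and $f=2\exp(2\omega)e$ bounds the velocity. □

### 3.3. Behavior of the velocity

Lemma 3.2 controls relative velocities. This does not suffice for Euclidean curvature, since a huge coordinate with a tiny relative velocity may determine the tangent. The next lemma is the main estimate. Let $v$ be the velocity of $z=z(r)$, which is the case $\theta=\omega=0$ of Lemma 3.2.

**Lemma 3.3.** *In both situations, $\|\tilde v\|$ and $\|v\|$ are within a factor $K^6$. If $\mathcal L=\mathcal W\times\mathcal W^\perp$, the same is true of $\|\tilde v_x\|$ and $\|v_x\|$, and of $\|\tilde v_s\|$ and $\|v_s\|$.*

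**Proof:** Let $z^1,z^2$ be the centers $z,\tilde z$, in either order. Let $v^1,v^2$ be their velocities, and put $D_k=\operatorname{diag}(s^k/x^k)$. Then $\|D_2^{-1}D_1\|\le11/9<2$.

*Step 1: the projector.* If $g$ is elementary in $\operatorname{Ker}Q$, then $(g,0)$ is elementary in $\mathcal L$. So $\operatorname{Ker}Q$ has circuit imbalance at most $\kappa$. We claim that the projector of Lemma 2.3 onto $\operatorname{Ker}Q$ satisfies

$$\|P(D_2)\|\le K.\tag{14}$$

If $z^2=z$, then $\Psi=I$ and the lemma applies. If $z^2=\tilde z$, then $\Psi=\Psi_0\Psi_1$, where $\Psi_0=\operatorname{diag}(\Phi_{j'j'}/\Phi_{jj})_{j\le n}$ and $\Psi_1$ contains the phases of $(e+y_s)/(e+y_x)$. Since $|\arg(1+y_j)|\le1.01|y_j|$, we have $\|\Psi_1-I\|_F\le0.15$.

In situation (D), $\Psi_0=I$. In situation (A), let $w$ be the diagonal of $|D_2|^{-1/2}$. Each $w_j$ is within a factor $\sqrt{11/9}$ of $x_j/r$. By (9), Lemma 2.2 applies to $\Psi_0$ with $\sigma=K^{12}/2$, and gives

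$$\|(I-\Pi)\Psi_0\Pi\|_F\le3\sqrt n\,K^{-11}\le0.01.$$

In both situations $\|(I-\Pi)\Psi\Pi\|_F\le0.16$, which proves (14).

*Step 2: an identity between the velocities.* Equation (11) reads $D_kv_x^k+v_s^k=2s^k$. Let $g\in\operatorname{Ker}Q$ be real. Lemma 2.1, applied to $(g,0)$, gives $g^{\mathrm T}v_s^k=0$ and $g^{\mathrm T}s^1=g^{\mathrm T}s^2$. Therefore

$$g^{\mathrm T}D_2v_x^2=g^{\mathrm T}D_1v_x^1.$$

For any $u$ with $Qu=Qv_x^2$, the vector $v_x^2-u$ lies in $\operatorname{Ker}Q$. It follows that

$$v_x^2=u+P(D_2)\big(D_2^{-1}D_1v_x^1-u\big).\tag{15}$$

If $\mathcal L=\mathcal W\times\mathcal W^\perp$, then $v_x^2\in\mathcal W=\operatorname{Ker}Q$, and we can take $u=0$. This gives $\|v_x^2\|\le2K\|v_x^1\|$. Interchanging $x$ and $s$ completes the proof of the second assertion.

*Step 3: the general case.* Interchanging the two members of a pair preserves (1), $\kappa$ and the norms $\|v^k\|$. Steps 1 and 2 are valid for every labeling. So we may label the pairs such that $x(r)\ge s(r)$.

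By (11), for each $j\le n$ one of $|(v^1_x)_j/x_j^1|$ and $|(v^1_s)_j/s_j^1|$ is at least 1. Both denominators have modulus at least $0.9\,s_j(r)$. Hence $\|v^1\|\ge0.9\|s(r)\|_\infty$, and Lemma 3.2 gives

$$\|v_s^2\|\le6\sqrt n\,\|s(r)\|_\infty\le7\sqrt n\,\|v^1\|.$$

By Lemma 2.1 we can choose $u$ in (15) with $\|u\|\le7n^{3/2}\kappa\|v^1\|$. Using (14), we obtain

$$\|v^2\|\le\big(7\sqrt n+2K+7(1+K)n^{3/2}\kappa\big)\|v^1\|\le K^6\|v^1\|.\qquad\square$$

### 3.4. Summary of the complex behavior

**Theorem 3.1.** *The central path, and with it $v(t)=t\dot z(t)$, has the following holomorphic extensions.*

1. *For every $r>0$, it extends to $\{r\exp(\omega)\mid|\omega|<2\delta\}$. There, $\|v(t)\|$ is within a factor $K^6$ of $\|v(r)\|$.*
2. *For every open interval $J$ of quiet values, it extends to the annulus $\{t\in\mathbb C\mid|t|\in J\}$. There, $\|v(t)\|$ is within a factor $K^6$ of $\|v(|t|)\|$.*

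*If $\mathcal L=\mathcal W\times\mathcal W^\perp$, the estimates also hold for $v_x$ and $v_s$ separately.*

**Proof:** Assign to $t$ the center $\tilde z$ of Lemma 3.2. On an annulus this is well defined, because the types are integers and are constant on $J$. The center depends continuously on $t$, by its uniqueness in a compact ball. Since the Jacobian is nonsingular, the implicit function theorem shows that the dependence is holomorphic.

For positive $t$ we have $\Phi=I$, and uniqueness forces $y$ to be real. Then $\tilde z>0$, so $\tilde z=z(t)$. The estimates are those of Lemma 3.3. □

## 4. The total curvature

### 4.1. Polynomiality

Let $m$ be the least number of intervals of the form $[r,Kr]$ that cover the critical values. Then

$$1\le m\le\min\left\{\frac{n(n+1)}2,\ 1+\frac{\log(\max\mathcal Z/\min\mathcal Z)}{\log K}\right\}.\tag{16}$$

**Theorem 4.1.** *Consider a monotone LCP with an interior point and $b\neq0$. Let $\Gamma$ be a real matrix whose restriction to $\mathcal L$ is injective, with condition number $\chi$. The total curvature of $\{\Gamma z(t)\mid0<t<\infty\}$ is*

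$$O\big(m\sqrt n\,\log K\,\log(\chi K)\big).$$

*If $\mathcal L=\mathcal W\times\mathcal W^\perp$, the same holds for $\Gamma x(t)$ and for $\Gamma s(t)$, with the hypothesis on $\Gamma$ imposed on $\mathcal W$ and on $\mathcal W^\perp$, respectively.*

**Proof:** Let $F(t)$ be $\Gamma v(t)$, $\Gamma v_x(t)$ or $\Gamma v_s(t)$, as appropriate. The estimates of Theorem 3.1 hold for $F$ with the factor $H=\chi K^6$. If $F$ vanishes at one positive $t$, it therefore vanishes at all of them, and the curve is constant. Otherwise, by (3), we must bound the expected number of positive zeros of $f=\xi^{\mathrm T}F$.

We use the coordinate $\rho=\log t$. Let $\mathcal E\subset\mathbb R$ be the set of points at distance at most $18\log K+1$ from the logarithm of a critical value. It has at most $m$ components and total length $O(m\log K)$.

*Zeros in $\mathcal E$.* Fix $r>0$. Almost surely $f(r)\ne0$. By Jensen's formula, the number of zeros of $f(r\exp(\omega))$ with $|\omega|\le\delta/2$ is at most

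$$\frac1{\log2}\left(\frac1{2\pi}\int_0^{2\pi}\log\big|f\big(r\exp(\delta\exp(i\theta))\big)\big|\,d\theta-\log|f(r)|\right).$$

By (4) and part 1 of Theorem 3.1, the expectation is at most $(\log H+1)/\log2$. The set $\mathcal E$ is covered by $O(m\sqrt n\log K)$ intervals of length $\delta$. It therefore contributes $O(m\sqrt n\log K\log H)$ zeros in expectation.

*Zeros outside $\mathcal E$.* Let $[\rho_1,\rho_2]$ be disjoint from $\mathcal E$. Then $\exp(\rho)$ is quiet for all $\rho\in[\rho_1-1,\rho_2+1]$, so $f$ is holomorphic near the corresponding closed annulus. Put

$$M(\rho)=\frac1{2\pi}\int_0^{2\pi}\log|f(\exp(\rho+i\theta))|\,d\theta.$$

By the argument principle, $M$ is convex and piecewise linear, and its slope increases at $\rho$ by the number of zeros on the circle $|t|=\exp(\rho)$. The number of zeros with $\rho_1\le\log|t|\le\rho_2$ is thus at most

$$M(\rho_2+1)-M(\rho_2)+M(\rho_1-1)-M(\rho_1).\tag{17}$$

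By (4) and part 2 of Theorem 3.1,

$$\big|\,\mathbb EM(\rho)-\log\|F(\exp(\rho))\|\,\big|\le\log H+1.$$

By part 1, $\log\|F(\exp(\rho))\|$ changes by at most $\lceil1/\delta\rceil\log H$ over an interval of length 1. Hence (17) has expectation $O(\sqrt n\log H)$, *regardless of the length of $[\rho_1,\rho_2]$*.

By monotone convergence, the same bound holds on each component of $\mathbb R\setminus\mathcal E$, including the two unbounded ones. There are at most $m+1$ components, and $\log H=O(\log(\chi K))$. Adding the contributions proves the theorem. □

**Corollary 4.1.** *For a monotone LCP with an interior point, the total curvature of $z(t)$ is*

$$O\big(n^{2.5}\log^2(2n\kappa)\big).$$

*If $Q$, $R$ and $b$ are integer, it is also*

$$O\big(\sqrt n\,\log(2n\kappa)\log(2n\Delta)\big)=O(\sqrt n\,L^2).$$

**Proof:** The case $b=0$ is trivial. Otherwise take $\Gamma=I$. The first bound follows from (16).

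For the second, choose $z^*$ to be a vertex of $\{z\ge0\mid Qx+Rs=b\}$. This is possible, because the face defined by the zero entries of any solution lies in $\mathcal F^*$. Cramer's rule gives $\mathcal Z\subset[1/\Delta,\Delta]$ and $\kappa\le\Delta$. By (16), $m\log K\le3\log(2n\Delta)$. □

**Remark.** In the standard form $s=Mx+h$, the columns of $\left[\begin{smallmatrix}I\\M\end{smallmatrix}\right]$ are elementary vectors. The projection $z\mapsto x$ therefore has condition number at most $K$ on $\mathcal L$, and Corollary 4.1 also holds for $x(t)$ alone.

Now consider the pair of linear programs

$$\min\{c^{\mathrm T}x\mid Ax=b,\ x\ge0\},\qquad\max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\ge0\},$$

where $A$ has $n$ columns and full row rank. Here $\mathcal L=\operatorname{Ker}A\times\operatorname{Img}A^{\mathrm T}$. The curve in the continuous Hirsch conjecture is $y(t)$.

**Corollary 4.2.** *Suppose that both programs are strictly feasible.*

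1. *For real data, $x(t)$ and $s(t)$ each have total curvature $O(n^{2.5}\log^2(2n\kappa))$.*
2. *If $A$ is integer, with subdeterminants at most $\Delta_A$ in absolute value, then $x(t)$, $s(t)$ and $y(t)$ each have total curvature $O(n^{2.5}\log^2(2n\Delta_A))$.*
3. *If $b$ and $c$ are integer as well, and $\Delta$ bounds the subdeterminants of $[A\ \ b]$ and $[A^{\mathrm T}\ c]$ in absolute value, then each of the three has total curvature $O(\sqrt n\log(2n\Delta_A)\log(2n\Delta))$.*

**Proof:** Part 1 follows from Theorem 4.1 and (16). For integer $A$, Cramer's rule bounds the circuit imbalances of both $\operatorname{Ker}A$ and $\operatorname{Img}A^{\mathrm T}$ by $\Delta_A$.

We have $y(t)=\Gamma(c-s(t))$ with $\Gamma=(AA^{\mathrm T})^{-1}A$. The condition number of $\Gamma$ on $\operatorname{Img}A^{\mathrm T}$ equals that of $A$. It is at most $(n\Delta_A)^2$, since $\|A\|\le n\Delta_A$ and $\|A_B^{-1}\|\le n\Delta_A$ for any basis $B$. This proves part 2.

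For part 3, let $z^*$ consist of basic optimal solutions, so that $\mathcal Z\subset[1/\Delta,\Delta]$, and use (16). □

The statements on totally unimodular matrices in Section 1 are the case $\Delta_A=1$. In that case one can take $\Delta=\max\{1,\|b\|_1,\|c\|_1\}$.

### 4.2. Sharpness

The bound $O(\sqrt n\,L^2)$ exceeds the classical iteration bound by a factor $L$. We now show that this factor is necessary, up to $\log n$. The construction uses repeated folding, as Klee–Minty cubes do. It is driven by pairs with $x_j(t)=s_j(t)=t$, which are double root variables in the terminology of [18].

**Theorem 4.2.**

1. *Let $n\ge4096$ and $\log n\le\lambda\le n$. There is a monotone LCP of order $n$, with an interior point and integer data, such that $L=O(\lambda)$ and the total curvature of $z(t)$ is $\Omega(\sqrt n\,\lambda^2/\log n)$.*
2. *For each $k\ge1$, there is a monotone LCP of order $n=3k+1028$, with an interior point, whose central path has total curvature at least $2^k$ on an interval $[t_0,16t_0]$. It arises from an LCP with $\log\kappa=O(n)$ by a rescaling $(x_j,s_j)\mapsto(\Lambda x_j,s_j/\Lambda)$ of a single pair.*

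**Proof:** Put $a=(x-s)/2$ and $\beta=(x+s)/2$. We use equations $a=U\beta+a^0$, where $U$ is strictly lower triangular and $\|U\|\le1$. Such a system is monotone, since $x^{\mathrm T}s=\|\beta\|^2-\|a\|^2$. Its central path exists and is computed recursively from

$$\beta_j=\varphi(a_j),\qquad\varphi(a):=\sqrt{a^2+t^2}.$$

So each distinct expression $\varphi(\cdot)$ below stands for one new pair. A pair with $a_j=0$ has $\beta_j=t$, and is called a *clock*.

Fix integers $p\ge5$, $\ell\ge1$ and $k\ge1$ with $\ell p\le4^p$, and put $P=2^p$. A continuous function *alternates $N$ times at level $H>0$* on an interval if it takes the values $H$ and $-H$ alternately at $N+1$ successive points. By the intermediate value theorem, it suffices that the values be alternately $\ge H$ and $\le-H$.

*Step 1: large oscillations.* Let $d=P/8+2$. A *block of scale $\tau$* uses $p-3$ pairs to transform an input $y$ into an output $y^+$:

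$$u_1=y-\frac{P\tau}2,\qquad u_{j+1}=\varphi(u_j)-\frac{P\tau}{2^{j+2}}\quad(1\le j\le p-4),\qquad y^+=\varphi(u_{p-3}-d\tau)-d\tau.$$

The constants subtracted in a block add up to $P\tau$. A block nearly negates a small input:

$$|y^++y|\le t^2/\tau\qquad\text{if }|y|\le\tau.\tag{18}$$

To see this, replace $\varphi$ by the absolute value. Then $u_{p-3}=2d\tau-y$ and $y^+=-y$, and every argument of $\varphi$ has modulus at least $P\tau/8$. Since $\varphi$ is 1-Lipschitz and $\varphi(a)-|a|\le t^2/(2|a|)$, the total error is at most $4(p-3)t^2/(P\tau)\le t^2/\tau$.

Start with $y=Pt$, obtained as $1/P$ times the sum of $P^2$ clocks. Pass it through blocks of scale $\tau_\nu=16^{-\nu}$, in the order $\nu=\ell,\ell-1,\dots,1$. Call the final output $f_0$. By induction, after $N$ applications of $\varphi$ and subtractions of total size $C$, the current value $y$ satisfies

$$Pt-C\le y,\qquad|y|\le\sqrt{P^2+N}\,t+C.\tag{19}$$

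Here always $N\le P^2$.

Fix $\nu$, write $\tau=\tau_\nu$, and let $t$ range over $J_\nu=[\tau/16,\tau]$. The blocks preceding block $\nu$ subtract at most $P\tau/15$. By (19), the input of block $\nu$ is at most $P\tau/4$ at the left end of $J_\nu$, and at least $3P\tau/4$ at the right end. Put $H_j=(2^{-j-1}P-1)\tau$. Then $u_1$ alternates once at level $H_1$.

If $|u_j|=H_j$, then $u_{j+1}\ge H_{j+1}$. If $u_j=0$, then $u_{j+1}\le-H_{j+1}$. So each step doubles the number of alternations, and $u_{p-3}$ alternates $2^{p-4}$ times at level $3\tau$. Consequently $y^+$ alternates $2^{p-4}$ times at level $2\tau$.

At these alternation points, (18) shows that the remaining blocks multiply $y^+$ by $(-1)^{\nu-1}$, up to an error of at most $\tau/15$. Hence $f_0/t$ alternates $2^{p-4}$ times at level 1 on every $J_\nu$.

*Step 2: small oscillations.* Let $g_0=t$ be supplied by a new clock. For $j=0,\dots,k-1$, use two new pairs and one new clock to define

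$$f_{j+1}=\frac{2\varphi(f_j)-\varphi(g_j)-t}4,\qquad g_{j+1}=\frac{\varphi(g_j)-t}4.\tag{20}$$

Then $g_j=\alpha_jt$, where $\alpha_0=1$ and

$$\alpha_{j+1}=\Big(\sqrt{1+\alpha_j^2}-1\Big)\Big/4\ge\alpha_j^2/10.$$

In particular $\alpha_k\ge10^{-2^k}$. If $f_j/t=\pm\alpha_j$, then $f_{j+1}/t=\alpha_{j+1}$. If $f_j=0$, then $f_{j+1}/t=-\alpha_{j+1}$. Thus $f_k/t$ alternates $2^{p+k-4}$ times at level $\alpha_k$ on every $J_\nu$.

*Step 3: magnification.* Add a last pair, with $a_n=f_k+2\Lambda$, where

$$\Lambda=3nP\cdot16^{\ell+1}\cdot10^{2^k}.$$

The construction uses $P^2+\ell(p-3)+3k+2$ pairs, and unused clocks may be included to increase $n$. After permuting rows and columns, $U$ is block diagonal. Its nonzero blocks are rows of norm at most 1, and the $2\times3$ coefficient matrices of (20), which have Frobenius norm less than 1. So $\|U\|\le1$.

Now replace $(x_n,s_n)$ by $(\Lambda x_n,s_n/\Lambda)$. This preserves monotonicity and the products $x_js_j$.

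Let $t\le1/16$. By (19) and the inequality $|f_{j+1}|\le\max\{|f_j|/2,t/4\}$, we have $|f_k|\le P$ and $|a_j|\le P$ for $j<n$. Hence all coordinates other than $x_n$ lie in $[0,3P]$, while the rescaled $x_n$ satisfies

$$0\le x_n(t)-4\Lambda^2-2\Lambda f_k(t)\le1.$$

Between successive alternation points in $J_\nu$, the coordinate $x_n$ therefore changes by at least $11nP$, with alternating signs. The other coordinates change by a vector of norm at most $5nP$. So successive chords have a negative inner product, and all exterior angles of the inscribed polygon exceed $\pi/2$. The total curvature is at least

$$\frac\pi2\,\ell\,(2^{p+k-4}-1).\tag{21}$$

*Step 4: the size of the data.* Clear the denominators in each row of $[Q\ R]$. Then multiply $b$ by $16^\ell$, which makes it integer and only dilates the path and its parameter.

The clock rows $x_j-s_j=0$ form a totally unimodular matrix. By multilinearity, every subdeterminant of $[Q\ R\ b]$ is at most $\|b\|_1$ times the product of the $\ell_1$-norms of the other rows of $[Q\ R]$. There are $O(\ell p+k)$ such rows. Their norms are $O(1)$, except for one of norm $O(P^2)$ and one of norm $O(\Lambda^2)$. Therefore

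$$L=O(\ell p+2^k+\log n).$$

For part 1, let $p$ be maximal with $4^p\le n/4$. Take $\ell=\max\{1,\lfloor\lambda/(16p)\rfloor\}$ and $k=\lfloor\log_2\lambda\rfloor$. Then $\ell p\le4^p$, at most $n$ pairs are needed, and $L=O(\lambda)$. The bound (21) is $\Omega(\sqrt n\,\lambda^2/\log n)$.

For part 2, take $p=5$ and $\ell=1$. Before the last pair is rescaled, every row of $[Q\ R]$ is an integer row of norm $O(1)$ once denominators are cleared. So $\kappa\le2^{O(n)}$ for that problem. □

**Remark.** Part 2 shows that $\kappa$ in Corollary 4.1 cannot be replaced by its smallest value under diagonal rescaling. It also shows that large curvature need not obstruct path following. By [18, Theorem 4.1], Sturm's algorithm crosses the interval $[t_0,16t_0]$ in $O(\sqrt n)$ iterations.

## 5. Subjects of future research

Theorem 4.2 does not decide whether $\sqrt n\,L^2$ is also the correct order for linear programs. Nor do we know the best exponent of $n$ in the bound that is independent of the right-hand side. In particular, does the continuous Hirsch bound $O(n)$ hold for all totally unimodular programs? For a quadratic program with equality constraints we have bounded the curvature of the primal–dual path, but not that of its primal projection. Finally, our treatment of the long pieces depends on the three integer types $0,1,2$. Semidefinite programs have many more orders of decay, and would require a different argument.

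## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.

[2] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

[3] E.Y. Bobrovnikova and S.A. Vavasis. A norm bound for projections with complex weights. *Linear Algebra and its Applications*, 307:69–75, 2000.

[4] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle, and M. Niemeier. On sub-determinants and the diameter of polyhedra. *Discrete & Computational Geometry*, 52:102–115, 2014.

[5] J.-P. Dedieu, G. Malajovich, and M. Shub. On the curvature of the central path of linear programming theory. *Foundations of Computational Mathematics*, 5:145–171, 2005.

[6] J.-P. Dedieu and M. Shub. Newton flow and interior point methods in linear programming. *International Journal of Bifurcation and Chaos*, 15:827–839, 2005.

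[7] J.A. De Loera, B. Sturmfels, and C. Vinzant. The central curve in linear programming. *Foundations of Computational Mathematics*, 12:509–540, 2012.

[8] A. Deza, T. Terlaky, and Y. Zinchenko. Polytopes and arrangements: diameter and curvature. *Operations Research Letters*, 36:215–222, 2008.

[9] A. Edelman and E. Kostlan. How many zeros of a random polynomial are real? *Bulletin of the American Mathematical Society*, 32:1–37, 1995.

[10] F. Ekbatani, B. Natura, and L.A. Végh. Circuit imbalance measures and linear programming. arXiv:2108.03616, 2021.

[11] Yu. Ilyashenko and S. Yakovenko. Counting real zeros of analytic functions satisfying linear ordinary differential equations. *Journal of Differential Equations*, 126:87–105, 1996.

[12] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer-Verlag, Berlin, 1991.

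[13] J.W. Milnor. On the total curvature of knots. *Annals of Mathematics*, 52:248–257, 1950.

[14] R.D.C. Monteiro and T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, 115:105–149, 2008.

[15] R.T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.

[16] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, 52:527–553, 1991.

[17] J. Stoer and M. Wechs. On the analyticity properties of infeasible-interior-point paths for monotone linear complementarity problems. *Numerische Mathematik*, 81:631–645, 1999.

[18] J.F. Sturm. Superlinear convergence of an algorithm for monotone linear complementarity problems, when no strictly complementary solution exists. Report 9656/A, Econometric Institute, Erasmus University Rotterdam, 1996.

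[19] S.A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.
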